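\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\astar}{A^{\star}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A One-Arc Proof that Relaxed Model Hierarchies\\
Collapse for the $\astar$ Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}
\medskip

A heuristic for $\astar$ can be obtained by solving a relaxed model,
that is, a supergraph of the state space. The relaxed model can itself
be solved by $\astar$, guided by a further relaxation, and so on, until
a model is reached whose solution costs are available without search.
Hansson, Mayer and Valtorta proved that such a hierarchy of searches is
\emph{largely dominated} by the single search that uses the last
heuristic directly.

We give a simpler proof. We add one arc to the relaxed models, from a
given node to a goal. With the arc, the base-level search has to expand
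that node, and the hierarchy cannot tell whether the arc is present
without expanding it. The argument involves no computation with path
costs. It treats surely expanded nodes, possibly expanded nodes, and
hierarchies of every depth at once.

\section{Introduction}

We give a new proof of the theorem of Hansson, Mayer and
Valtorta~\cite{hmv} on the cost of computing heuristics by search. We
first describe the theorem, and then contrast the new argument with the
known one.

Write $P_1 \Leftarrow P$ if $P_1$ is a relaxed model of the problem
$P$. Let $\astar(P \leftarrow P_1 \leftarrow \cdots \leftarrow P_k)$ be
the algorithm that searches $P$ by $\astar$, obtains each estimate by
an $\astar$ search of $P_1$, and continues in this way down to $P_k$,
which is solved without search. Write $A \preceq B$ if $B$
\emph{largely dominates} $A$: every node surely expanded by $B$ is
surely expanded by $A$, and likewise for possibly expanded nodes.

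Valtorta~\cite{valtorta} showed that a heuristic computed by blind
search of a relaxed model gives no saving over blind search of $P$. The
main result of~\cite{hmv}, their Theorems 1 and 2, is that
\begin{equation}\label{three}
\astar(P \leftarrow P_1 \leftarrow P_2) \preceq \astar(P \leftarrow P_2)
\qquad\text{whenever } P_2 \Leftarrow P_1 \Leftarrow P.
\end{equation}
They state as a corollary that, for every chain
$P_k \Leftarrow \cdots \Leftarrow P_1 \Leftarrow P$,
\begin{equation}\label{many}
\astar(P \leftarrow P_1 \leftarrow \cdots \leftarrow P_k)
\preceq \astar(P \leftarrow P_k).
\end{equation}
Informally, the nodes that a better heuristic saves at the base level
are paid for at the other levels.

The proof in~\cite{hmv} finds the search that pays for a given node
$n$. It follows a cheapest path to $n$, stops at the first node $p$
that the base-level search leaves unexpanded, and combines inequalities
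from two levels to show that the search started at $p$ expands $n$.
Holte, Perez, Zimmer and MacDonald~\cite{holte} use an argument of the
same kind to extend Valtorta's theorem on blind search to other
abstractions; see also~\cite[Chapter~4]{edelkamp}. This is the simplest
earlier approach that we know.

Our proof does not look for the search that pays. If $P_1$ and $P_k$
give the same estimate at $n$, the claim is immediate, since the
base-level search then has the same reason to expand $n$ as the direct
search. One extra arc out of $n$ makes the two estimates equal, and a
run that never expands $n$ never sees that arc.

The device of hiding an arc to a goal behind an unexpanded node is due
to Dechter and Pearl~\cite{dechter}, who used it to prove the
optimality of $\astar$. They place the arc in the problem being solved,
where it creates a cheaper solution that a rival algorithm misses. This
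settles surely expanded nodes, but gives no contradiction when the new
solution merely ties with the old one. We keep the arc \emph{out} of
the base-level problem, so that it changes the heuristic and nothing
else. Both halves of large domination then follow together. We use
neither their theorem nor any result of~\cite{hmv}.

Section~\ref{background} fixes the definitions and recalls the textbook
behavior of $\astar$. Section~\ref{example} shows the idea on four
states. Section~\ref{main} proves (\ref{many}), and hence
(\ref{three}). Section~\ref{interpretation} compares the two proofs,
and shows that the same arc also gives the level-by-level inequalities
of the original one.

\section{Background}\label{background}

\subsection{State-Space Search}

A \emph{problem} is a directed graph with nonnegative arc costs, an
initial state $I$, and a set of goals. Parallel arcs are allowed. Since
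a search halts at a goal, paths are understood not to continue past
one. In the base-level problem $P$, let $g(n)$ be the cost of a
cheapest path from $I$ to $n$, and let $C$ be the cost of a cheapest
path from $I$ to a goal. The cost is $\infty$ where there is no path.

As is implicit in~\cite{hmv}, we assume that $P$ has a solution, that
finite distances are attained, and that the algorithms being compared
terminate. The last two conditions always hold in finite graphs.

\subsection{$\astar$ Algorithm}

Given a heuristic $h$, the algorithm $\astar$ repeatedly
\emph{expands} an open node of least $f$, where $f$ is the cost of the
best known path to the node plus its estimate $h$. Expanding a goal
ends the search. Expanding any other node reads the arcs that leave it
and evaluates $h$ at its successors. Arcs are read in no other way. A
\emph{run} is an execution under some choice of how to break ties.

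A heuristic $h \ge 0$ is \emph{monotone} if it vanishes on goals and
$h(u) \le c + h(v)$ for each arc of cost $c$ from $u$ to $v$. We use
the standard description of $\astar$ with a monotone
heuristic~\cite{hart,pearl}, on which~\cite{hmv} also relies. The
search returns the optimal cost $C$, it expands no node with $f > C$,
and:
\begin{itemize}
\item[(S)] If $g(n)+h(n) < C$, it expands $n$ before any node with
$f \ge C$, however ties are broken. We say that $n$ is \emph{surely
expanded}.
\item[(P)] If $g(n)+h(n) \le C$, it expands $n$ provided that goals
other than $n$ are taken last in all ties. We say that $n$ is
\emph{possibly expanded}.
\end{itemize}
Both follow from the basic invariant of $\astar$~\cite[Lemma~1]{hart}:
until $n$ is expanded, some node on a cheapest path to $n$ is open and
has been reached at its optimal cost. By monotonicity, that node has
$f \le g(n)+h(n)$, whereas the goal that ends the search has $f=C$.

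\subsection{Relaxed Models}

A \emph{relaxed model} of a problem is obtained by adding states and
arcs, while keeping the goals. The cost of a cheapest path to a goal in
the relaxed model is a monotone heuristic for the original problem, by
the triangle inequality.

Fix a hierarchy $P_k \Leftarrow \cdots \Leftarrow P_1 \Leftarrow P$,
and let $h_i(s)$ be the cost of a cheapest path from $s$ to a goal in
$P_i$. The \emph{direct search} $\astar(P \leftarrow P_k)$ is $\astar$
on $P$ with the heuristic $h_k$. The \emph{hierarchical search}
$\astar(P \leftarrow P_1 \leftarrow \cdots \leftarrow P_k)$ is also
given $h_k$ as a subroutine. For $i<k$, it computes $h_i(s)$, when that
value is needed, by a \emph{secondary} $\astar$ search of $P_i$ from
$s$ with the heuristic $h_{i+1}$. Its \emph{base-level search} is
$\astar$ on $P$ with the heuristic $h_1$.

A run of the hierarchical search expands $n$ if any of its searches
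does. The hierarchical search surely expands $n$ if every run expands
$n$, and possibly expands $n$ if some run does.

\section{A Motivating Example}\label{example}

Let $P$ have one goal $t$ and the arcs
\[
I \xrightarrow{\;4\;} t, \qquad
I \xrightarrow{\;1\;} p \xrightarrow{\;1\;} n \xrightarrow{\;5\;} t,
\]
so that $C=4$. Let $P_1$ add an arc of cost $3$ from $n$ to $t$, and
let $P_2$ add another of cost $1$. The direct search expands $n$,
because $g(n)+h_2(n)=3$. The base-level search does not even generate
$n$, because $g(p)+h_1(p)=5$. Can the hierarchical search avoid $n$
altogether?

Imagine that the arc of cost $1$ belonged to $P_1$ as well. Then $h_1$
would equal $h_2$, and the base-level search would have to expand $n$.
The real and the imagined hierarchies differ only in the arcs leaving
$n$. So the algorithm must either expand $n$ to tell them apart, or
treat them alike and expand $n$ at the base level. The general proof is
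no different.

\section{The Collapse of the Hierarchy}\label{main}

\begin{theorem}\label{collapse}
Let $P_k \Leftarrow \cdots \Leftarrow P_1 \Leftarrow P$. If a node $n$
is surely (respectively, possibly) expanded by
$\astar(P \leftarrow P_k)$, then it is surely (respectively, possibly)
expanded by
$\astar(P \leftarrow P_1 \leftarrow \cdots \leftarrow P_k)$.
\end{theorem}

\begin{proof}
Take any run of the hierarchical search (respectively, one whose
base-level search breaks ties as in (P)), and suppose that it never
expands $n$.

Add to each of $P_1,\dots,P_k$, but not to $P$, the same arc of cost
$h_k(n)$ from $n$ to a goal. This gives another hierarchy over $P$,
with heuristics $\hat h_i$. In $P_k$ a goal could already be reached
from $n$ at that cost, so $\hat h_k = h_k$. In $P_1$ the arc gives
$\hat h_1(n) \le h_k(n)$.

The subroutine $h_k$ is unchanged and our run never reads the arcs
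leaving $n$, so it is, step for step, also a run on the new hierarchy.
Its base-level search is therefore a run of $\astar$ on $P$ with the
monotone heuristic $\hat h_1$. Since $\hat h_1(n) \le h_k(n)$, this
search expands $n$ by (S) (respectively, (P)), a contradiction.
\end{proof}

\section{Interpretation of the Proof}\label{interpretation}

Theorem~\ref{collapse} is statement (\ref{many}), and its case $k=2$ is
(\ref{three}). Both our proof and the original one rest on (S) and (P).
The original applies them to the base-level search and to a secondary
search. It must therefore choose a path and a node on it, know that the
estimate of that node is computed, and compare path costs in two
graphs. These steps remain even if its two halves are merged. Our proof
needs none of them. It applies (S) or (P) once, at $n$ itself, and this
is why the depth of the hierarchy plays no part.

The original proof does show a little more than that every run, or some
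run, expands $n$: it verifies the inequality in (S) or (P) for an
individual search. One may prefer to take this as the meaning of
``surely'' and ``possibly'' for a hierarchy. The same arc proves that
form as well, independently of Theorem~\ref{collapse}.

\begin{theorem}\label{levels}
Let $P_2 \Leftarrow P_1 \Leftarrow P$, and let $n$ be surely
(respectively, possibly) expanded by $\astar(P \leftarrow P_2)$. Let
$E$ be the set of nodes of $P$ with $g+h_1 < C$ (respectively,
$g+h_1 \le C$). Then either $n \in E$, or $n$ is surely expanded by the
secondary search from some $s$ that is $I$ or a successor in $P$ of a
node of $E$.
\end{theorem}

\begin{proof}
Let $d_1$ denote distance in $P_1$. An arc of cost $h_2(n)$ from $n$ to
a goal changes $h_1$ into the monotone heuristic
\[
\hat h_1(s)=\min\{\,h_1(s),\; d_1(s,n)+h_2(n)\,\}.
\]
Thus $\hat h_1(s) \ne h_1(s)$ says exactly that the search from $s$
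surely expands $n$. If this holds for no $s$ in the statement, then the
base-level search is also a search with $\hat h_1$, up to and including
its first selection of a node with $f=C$ (respectively, to its end).
Since $\hat h_1(n) \le h_2(n)$, it expands $n$ with $f<C$ by (S)
(respectively, with $f \le C$ when ties are broken as in (P)). Hence
$n \in E$.
\end{proof}

The proof of Theorem~\ref{collapse} also shows which features of the
secondary searches matter. They may be replaced by any terminating
procedure that computes $h_1$ correctly on every hierarchy, and that
learns about the relaxed models only by expanding nodes and calling
$h_k$. Thus neither iterative deepening nor caching between searches
avoids the conclusion. On the other hand, a procedure that searches
backward from the goals could see the new arc without expanding $n$,
and one that relies on a factoring of $P_1$ into independent
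subproblems need not be correct once the arc is added. The argument
does not apply to these, nor to abstractions that merge states, as
in~\cite{holte}.

Finally, as in~\cite{hmv}, large domination compares sets of surely and
possibly expanded nodes. It does not compare the numbers of expansions
under particular tie-breaking rules, and the choice of rule alone can
change those numbers by an arbitrary amount~\cite{fukunaga}.

\begin{thebibliography}{9}

\bibitem{dechter}
R.~Dechter and J.~Pearl.
Generalized best-first search strategies and the optimality of $\astar$.
\emph{Journal of the ACM}, 32(3):505--536, 1985.

\bibitem{edelkamp}
S.~Edelkamp and S.~Schr\"odl.
\emph{Heuristic Search: Theory and Applications}.
Morgan Kaufmann, 2012.

\bibitem{fukunaga}
A.~Fukunaga.
Expansion counts under standard $\astar$ tie-breaking strategies on the
final plateau. arXiv:2609.23293, 2026.

\bibitem{hmv}
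O.~Hansson, A.~Mayer and M.~Valtorta.
A new result on the complexity of heuristic estimates for the $\astar$
algorithm. \emph{Artificial Intelligence}, 55(1):129--143, 1992.
Also arXiv:1803.06422.

\bibitem{hart}
P.~E. Hart, N.~J. Nilsson and B.~Raphael.
A formal basis for the heuristic determination of minimum cost paths.
\emph{IEEE Transactions on Systems Science and Cybernetics},
4(2):100--107, 1968.

\bibitem{holte}
R.~C. Holte, M.~B. Perez, R.~M. Zimmer and A.~J. MacDonald.
Hierarchical $\astar$: Searching abstraction hierarchies efficiently.
In \emph{Proceedings of AAAI-96}, pages 530--535, 1996.

\bibitem{pearl}
J.~Pearl.
\emph{Heuristics: Intelligent Search Strategies for Computer Problem
Solving}. Addison-Wesley, 1984.

\bibitem{valtorta}
M.~Valtorta.
A result on the computational complexity of heuristic estimates for the
$\astar$ algorithm. \emph{Information Sciences}, 34, 1984.

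\end{thebibliography}

\end{document}
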